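\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\PP}{\mathcal{P}_{N,\kappa}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\Var}{\operatorname{Var}}

\title{Typical and large fluctuations of a truncated linear statistic\\
in the one-dimensional jellium: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ charges $x_1<\dots<x_N$ in a harmonic trap on the line, with one-dimensional
Coulomb repulsion of any fixed positive strength, and the sum
$s=(1/N)\sum_{i>N-N'}x_i$ over the $N'=\kappa N$ rightmost ones. Flack, Majumdar and Schehr
found that, for fixed $0<\kappa\le1$ and large $N$, the density of $s$ is Gaussian on the scale
$N^{-3/2}$ and behaves as $\exp[-N^3\phi_\kappa(s)]$ on the scale $1$. For $0<\kappa<1$ their rate
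function has five phases in the $(\kappa,s)$ plane, separated by third-order transitions. We give
a short and rigorous proof of these statements for the density itself, with error bounds at finite
$N$. The Gaussian law follows from a maximum principle for the mean displacements of the charges.
The large deviations follow from one inequality, valid in all the phases, and one formula gives
all the jumps of the third derivative. The only non-elementary result used is Pr\'ekopa's theorem
on log-concave functions.
\end{abstract}

\section{Introduction}

The one-dimensional one-component plasma, or jellium, describes $N$ identical charges on a line in
a uniform background of the opposite sign. The background acts as a harmonic trap. In units where
the gas has a size of order one, the positions have a joint density proportional to
$e^{-\beta E}$, with
\begin{equation}\label{energy}
\beta E[\{x_i\}]=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\alpha N\sum_{i\ne j}|x_i-x_j|\;,\qquad \alpha>0\;.
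\end{equation}
We label the charges in increasing order and study the truncated linear statistic (TLS)
\begin{equation}\label{TLS}
s=\frac1N\sum_{i=N-N'+1}^N x_i\;,\qquad \kappa=\frac{N'}{N}\;,\qquad \lambda=1-\kappa\;,
\end{equation}
whose probability density is denoted by $\PP(s)$. For $N'=N$ this is the center of mass. For
$N'=1$ it is $x_{\max}/N$, whose distribution was obtained in \cite{Dhar17,Dhar18}. Observables of
this type were first considered for random matrices \cite{GMT}.

The large $N$ behavior of $\PP(s)$ was found by Flack, Majumdar and Schehr \cite{FMS}. They write
$\PP(s)$ as a Bromwich integral and apply a saddle-point approximation. For the compressed gas they
postulate a profile with three free parameters and solve the stationarity equations by computer
algebra. The rate function is then obtained by an inversion and an integration in each phase. In
the Gaussian regime they neglect the effect of a small shift on the ordering constraint. Other
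observables have since been treated by Coulomb gas methods \cite{FMSgap,FMSvar,LDS}, but we know
of no other derivation of the results of \cite{FMS}, and of no earlier rigorous one. The aim of
this paper is to prove them by a shorter route, which needs no contour integral, no assumption on
the optimal profile and no computer algebra.

Let us state the results. The phase boundaries are $s_1=2\alpha\kappa\lambda$ and, for $0<\kappa<1$,
\begin{equation}\label{bounds}
(s_2,s_3)=
\begin{cases}
\big(2\alpha\kappa(1-4\kappa),\,-2\alpha\kappa\big)\;, & \kappa\le 1/2\;,\\[1mm]
\big(2\alpha\lambda(1-4\kappa),\,-2\alpha\kappa^2/\lambda\big)\;, & \kappa\ge 1/2\;.
\end{cases}
\end{equation}
The rate function is $\phi_1(s)=s^2/2$ for $\kappa=1$, while for $0<\kappa<1$
\begin{equation}\label{phi}
\phi_\kappa(s)=\left\{
\begin{array}{lll}
\dfrac{(s-s_1)^2}{2\kappa}\;, & s_1\le s & (I)\\[3mm]
\dfrac{32\alpha^2}{3}\,(2\kappa-r)^2(\kappa+r)\;, & s_2\le s\le s_1 & (II)\\[3mm]
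\dfrac{2\alpha^2\lambda^2(\rho-\lambda)^3(3\rho+\lambda)}{3(2\kappa-1)^3}\;,\quad
   & s_3\le s\le s_2,\ \ \kappa>\tfrac12\quad & (IIIa)\\[3mm]
\dfrac{(2\alpha\kappa-s)^3}{24\alpha\kappa^3}\;, & s_3\le s\le s_2,\ \ \kappa<\tfrac12 & (IIIb)\\[3mm]
\dfrac{s^2}{2\kappa^2}+\dfrac{2\alpha^2}{3}\;, & s\le s_3 & (IV)
\end{array}\right.
\end{equation}
where
\begin{equation}\label{rrho}
r=\sqrt{4\kappa^2+\frac{s-s_1}{2\alpha}}\;,\qquad
\rho=\sqrt{\kappa^2-\frac{(2\kappa-1)\,s}{2\alpha\lambda}}\;.
\end{equation}
These are Eqs.~(95) and (109) of \cite{FMS} in factorised form (see Appendix~\ref{app}).

\medskip
\noindent\textbf{Theorem.} \emph{Let $\alpha>0$, $N\ge2$, $1\le N'\le N$ and $\kappa=N'/N$.}

\smallskip
\noindent(A) \emph{Typical fluctuations. For all real $z$,}
\begin{equation}\label{A}
\left|N^{-3/2}\,\PP\big(s_1+N^{-3/2}z\big)-\frac{e^{-z^2/(2\kappa)}}{\sqrt{2\pi\kappa}}\right|
\le\frac{1}{4\alpha\kappa\sqrt N}\;.
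\end{equation}
\emph{Moreover $0\le\langle s\rangle-s_1\le1/(4\alpha N^2)$, and $N^3\Var(s)/\kappa\to1$ when
$N'\to\infty$ at fixed $\alpha$.}

\smallskip
\noindent(B) \emph{Large deviations. For all real $s$, with a constant $C_\alpha$ depending only on $\alpha$,}
\begin{equation}\label{B}
\big|\ln\PP(s)+N^3\phi_\kappa(s)\big|\le C_\alpha N\ln N+N\sqrt{2\phi_\kappa(s)}\;.
\end{equation}

\noindent(C) \emph{Phase transitions. For every real $0<\kappa<1$, the function $\phi_\kappa$ is twice
continuously differentiable. The jumps $J_i=\phi_\kappa'''(s_i^+)-\phi_\kappa'''(s_i^-)$ are}
\begin{equation}\label{C}
J_1=\frac1{16\alpha\kappa^3}\;,\qquad
(J_2,J_3)=-\frac1{4\alpha}\times
\begin{cases}
\big(\kappa^{-3},\ \kappa^{-3}\big)\;, & \kappa<1/2\;,\\[1mm]
\big((3\kappa-1)^{-3},\ \lambda^3\kappa^{-6}\big)\;, & \kappa>1/2\;.
\end{cases}
\end{equation}
\emph{For $\kappa=1/2$ one has $s_2=s_3=-\alpha$, and the jump at this point is $-4/\alpha$.}

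\medskip
By the bound on the mean, one may center at $\langle s\rangle$ instead of $s_1$ without changing the
Gaussian limit at fixed $\kappa$. Since \eqref{B} is uniform in $\kappa$, it also applies to $x_{\max}$.
We do not treat the non-Gaussian typical fluctuations at fixed $N'$, which are the subject of a
remark in Appendix~B of \cite{FMS}.

Several of our ingredients are known. The description of the gas by ordered Gaussian variables goes
back to Baxter \cite{Baxter}; see also \cite{CGJ}. Log-concavity was applied to the one-dimensional
plasma by Brascamp and Lieb \cite{BL}, and recently to positions and gaps in related gases
\cite{BKM,Johnston,Pei}. Writing the energy in terms of the quantile function is standard
\cite{BCDP}. It turns the minimization into an isotonic regression, which is classically solved by
pooling neighbors \cite{Ayer}. The shapes of the optimal profiles were found in \cite{FMS}. What we
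add is the maximum principle of Section~\ref{sec:mean}, and a one-parameter construction of the
profiles which proves their optimality and displays all the transitions at once.

The paper is arranged as follows. Section~\ref{sec:setup} introduces the Gaussian variables and
proves (A). In Section~\ref{sec:min} we find the configuration of minimum energy at fixed $s$ and
prove \eqref{B}, with $\phi_\kappa$ defined as this minimum. Section~\ref{sec:phases} derives the
phase diagram and (C), and Section~\ref{sec:explicit} shows that the minimum is given by \eqref{phi}.
Section~\ref{sec:conclusion} concludes.

\section{General setup and typical fluctuations of the TLS}\label{sec:setup}

For ordered positions, $\sum_{i\ne j}|x_i-x_j|=2\sum_i(2i-N-1)x_i$, because $x_i$ has $i-1$ charges
on its left and $N-i$ on its right. Completing the squares in \eqref{energy} gives
$\beta E=\frac12|g|^2+\text{const}$, where $|\cdot|$ is the Euclidean norm and
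\begin{equation}
g_i=N(x_i-a_i)\;,\qquad a_i=\frac{2\alpha}{N}(2i-N-1)\;.
\end{equation}
We introduce the partial sums $H_i=g_{i+1}+\dots+g_N$, with $H_N=0$, and the scaled gaps
\begin{equation}\label{gap}
\Delta_i=N(x_{i+1}-x_i)=4\alpha+g_{i+1}-g_i=4\alpha+2H_i-H_{i-1}-H_{i+1}\;,\qquad 1\le i<N\;.
\end{equation}
Let $\Pz$ be the law of $N$ independent standard Gaussian variables $g_i$. The gas is $\Pz$
conditioned on the convex set $K=\{\Delta_i\ge0\text{ for all }i\}$, and $\langle\cdots\rangle$ denotes
the average in the gas. Put $m=N-N'$. Since $\frac1N\sum_{i>m}a_i=s_1$, we have $H_m=N^2(s-s_1)$ and
\begin{equation}\label{density}
\PP(s)=\frac{N^2}{\Pz(K)}\int_K\frac{dg}{(2\pi)^{N/2}}\;e^{-|g|^2/2}\;\delta\big(H_m-N^2(s-s_1)\big)\;.
\end{equation}

Under $\Pz$ the full sum $H_0$ is uncorrelated with the gaps, hence independent of them, so the
conditioning does not affect it. Thus $\langle H_0\rangle=0$, and for $\kappa=1$ the variable $s$ is
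exactly a centered Gaussian of variance $N^{-3}$. This proves the theorem for $\kappa=1$. From now on
$0<\kappa<1$.

\subsection{The mean displacement}\label{sec:mean}

We show that $h_i=\langle H_i\rangle$ satisfies, for $1\le i<N$,
\begin{equation}\label{mean}
0\le h_i\le\frac1{4\alpha}\;,\qquad\text{and that}\qquad \Var(H_i)\le N-i\;.
\end{equation}
We use Pr\'ekopa's theorem \cite{Prekopa}: \emph{if $f(\theta,g)\ge0$ is log-concave on
$\mathbb R\times\mathbb R^N$, then $\int f(\theta,g)\,dg$ is a log-concave function of $\theta$.}

Shifting $g_{i+1},\dots,g_N$ by $\theta$ changes only the gap $\Delta_i$. Completing the square, as in
\cite{FMS}, we get
\begin{equation}\label{shift}
\langle e^{\theta H_i}\rangle=e^{(N-i)\theta^2/2}\,G_i(\theta)\;,\qquad
G_i(\theta)=\frac{\Pz(\Delta_i\ge-\theta,\ \Delta_j\ge0\text{ for all }j\ne i)}{\Pz(K)}\;.
\end{equation}
The first formula shows that $G_i$ is smooth and positive, with $G_i(0)=1$ and $G_i'(0)=h_i$. The
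second shows that $G_i$ is nondecreasing, so $h_i\ge0$. The constraints in \eqref{shift} define a
convex set of pairs $(\theta,g)$, so $\ln G_i$ is concave by Pr\'ekopa's theorem. Hence
$\Var(H_i)=N-i+(\ln G_i)''(0)\le N-i$, and $G_i(\theta)\le e^{h_i\theta}$ for all $\theta$.

For $\theta\ge0$, $G_i(-\theta)$ is the probability that $\Delta_i\ge\theta$ in the gas. Therefore
\begin{equation}\label{hazard}
h_i\,\langle\Delta_i\rangle=h_i\int_0^\infty G_i(-\theta)\,d\theta
\le\int_0^\infty h_i\,e^{-h_i\theta}\,d\theta\le1\;,
\end{equation}
a familiar bound for laws with an increasing hazard rate \cite{BP}. Now choose $1\le i<N$ for which
$h_i$ is largest. Since $h_0=h_N=0$, we have $h_i\ge h_{i\pm1}$, and \eqref{gap} gives
$\langle\Delta_i\rangle\ge4\alpha$. By \eqref{hazard} the largest $h_i$ is at most $1/(4\alpha)$, which
proves \eqref{mean}.

\subsection{The Gaussian form}

Let $\mathbf n=(0,\dots,0,1,\dots,1)/\sqrt{N'}$, with $N'$ ones, and write $g=g^\perp+Y\mathbf n$ with
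$Y=H_m/\sqrt{N'}$. Under $\Pz$, the variable $Y$ is independent of $g^\perp$ and has the standard
Gaussian density $\gamma$, whose distribution function we call $\Phi$. In the gas its density is thus
\begin{equation}
\gamma(y)R(y)\;,\qquad R(y)=\Pz(g^\perp+y\,\mathbf n\in K)\,/\,\Pz(K)\;.
\end{equation}
The function $R$ is bounded and continuous. It is nondecreasing, because increasing $y$ widens the
gap $\Delta_m$ and leaves the others unchanged. An integration by parts and \eqref{mean} give
\begin{equation}
\int\gamma\,dR=\int y\,\gamma(y)R(y)\,dy=\langle Y\rangle\le\varepsilon\;,\qquad
\varepsilon=\frac1{4\alpha\sqrt{N'}}\;.
\end{equation}
This controls the whole density, by an argument of the Shimizu--Stein type (see \cite{LS}). Indeed,
by Fubini's theorem,
\begin{equation}
R(y)-1=\int\big[R(y)-R(y')\big]\gamma(y')\,dy'=\int_{-\infty}^y\Phi\,dR-\int_y^\infty(1-\Phi)\,dR\;.
\end{equation}
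The ratio $\Phi(y)/\gamma(y)=\int_0^\infty e^{yv-v^2/2}\,dv$ is increasing and, by symmetry,
$(1-\Phi)/\gamma$ is decreasing. Each of the last two integrals therefore lies between $0$ and
$\varepsilon/\gamma(y)$, and
\begin{equation}\label{local}
|\gamma(y)R(y)-\gamma(y)|\le\varepsilon\qquad\text{for all }y\;.
\end{equation}
As $N^{3/2}(s-s_1)=\sqrt\kappa\,Y$, this is \eqref{A}. The bound on $\langle s\rangle-s_1=h_m/N^2$ and
the inequality $\Var(Y)\le1$ are contained in \eqref{mean}. When $N'\to\infty$ we have
$\langle Y\rangle\to0$, and $\liminf\langle Y^2\rangle\ge1$ by \eqref{local} and Fatou's lemma. Hence
$N^3\Var(s)/\kappa=\Var(Y)\to1$, and (A) is proved.

\section{Minimum energy configuration at fixed $s$}\label{sec:min}

We call \emph{profile} a nondecreasing function $X\in L^2(0,1)$; one should think of $X(u)$ as the
position of the charge of rank $uN$. Let $\|\cdot\|$ be the $L^2$ norm and $S[X]=\int_\lambda^1X(u)\,du$.
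The flat gas has the profile $a(u)=2\alpha(2u-1)$, with $S[a]=s_1$. Until
Section~\ref{sec:explicit}, we define
\begin{equation}\label{var}
\phi_\kappa(s)=\inf\Big\{\tfrac12\|X-a\|^2\;:\;X\text{ is a profile and }S[X]=s\Big\}\;.
\end{equation}

\subsection{The optimal profile}

Imagine pushing the right block $(\lambda,1)$ to the left with a uniform force $\mu$. If it presses on
the left block $(0,\lambda]$, each block feels a contact force, and the two total forces are equal
and opposite. We shall accordingly construct a number $\mu$ and a function $F\ge0$ such that
\begin{equation}\label{Xstar}
X^*=a-F\quad\text{on }(0,\lambda]\;,\qquad X^*=a-\mu+F\quad\text{on }(\lambda,1)
\end{equation}
is a profile with $S[X^*]=s$, and such that
\begin{equation}\label{balance}
\int_0^\lambda F=\int_\lambda^1F\;,\qquad X^*\text{ is constant on the set }\{F>0\}\;.
\end{equation}

\noindent\emph{The case $s\ge s_1$.} There is no contact: we take $F=0$ and $\mu=(s_1-s)/\kappa\le0$.

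\medskip
\noindent\emph{The case $s\le s_1$.} We write the total contact force as $2\alpha t^2$, with $t\ge0$.
With the notation $y_+=\max(y,0)$, set, for a block of length $k$,
\begin{equation}\label{pk}
p_k=4\alpha t+\frac{2\alpha}{k}(t-k)_+^2\;,\qquad\text{so that}\qquad
\int_0^k(p_k-4\alpha v)_+\,dv=2\alpha t^2\;.
\end{equation}
Indeed the integral is $p_k^2/(8\alpha)$ for $t\le k$, and $kp_k-2\alpha k^2$ for $t\ge k$. We take
\begin{equation}\label{muF}
\mu=p_\lambda+p_\kappa\;,\qquad
F(u)=\begin{cases}
\big(p_\lambda-4\alpha(\lambda-u)\big)_+\;, & u\le\lambda\;,\\[1mm]
\big(p_\kappa-4\alpha(u-\lambda)\big)_+\;, & u>\lambda\;.
\end{cases}
\end{equation}
With $d=a(\lambda)-p_\lambda$, Eq.~\eqref{Xstar} becomes $X^*=\min(a,d)$ on the left block and
$X^*=\max(a-\mu,d)$ on the right block. So $X^*$ is nondecreasing and equals $d$ where $F>0$. Together
with \eqref{pk}, this gives \eqref{balance}. The condition $S[X^*]=s$ reads
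\begin{equation}\label{st}
s=s_1+2\alpha t^2-\kappa\mu\;,\qquad\text{whence}\qquad
\dot s=-4\alpha\Big[\kappa+(\kappa-t)_++\frac\kappa\lambda\,(t-\lambda)_+\Big]\le-4\alpha\kappa\;,
\end{equation}
a dot denoting $d/dt$. Each $s\le s_1$ thus corresponds to exactly one $t\ge0$. The two constructions
agree at $s=s_1$, and $\mu=\mu(s)$ is continuous on the whole line.

\medskip
\noindent\emph{Optimality.} Let $X$ be any profile. Using \eqref{Xstar}, then \eqref{balance} and the
monotonicity of $X$, we find
\begin{align}
\int_0^1(X-X^*)(X^*-a)+\mu\,(S[X]-s)&=\int_\lambda^1F\,(X-X^*)-\int_0^\lambda F\,(X-X^*)\nonumber\\
&=\int_0^1F(u)\,|X(u)-X(\lambda)|\,du\;\ge\;0\;.
\end{align}
In the second step, \eqref{balance} allowed us to replace $X^*$ by the constant $X(\lambda)$.
Expanding the square now gives the basic inequality
\begin{equation}\label{key}
\tfrac12\|X-a\|^2\;\ge\;\tfrac12\|X^*-a\|^2-\mu(s)\,(S[X]-s)+\tfrac12\|X-X^*\|^2\;.
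\end{equation}
For $S[X]=s$ it shows that $X^*$ is the unique minimizer in \eqref{var}. Taking for $X$ the minimizer at
another value $s'$, and then exchanging $s$ and $s'$, we get
$-\mu(s)(s'-s)\le\phi_\kappa(s')-\phi_\kappa(s)\le-\mu(s')(s'-s)$. Since $\mu$ is continuous,
\begin{equation}\label{deriv}
\phi_\kappa(s)=\tfrac12\|X^*-a\|^2\;,\qquad \phi_\kappa'(s)=-\mu(s)\;.
\end{equation}
The second relation is the usual thermodynamic identity of the Coulomb gas method \cite{CFV,FMS}.

\subsection{From the minimum energy to the distribution}

To a configuration $g\in K$ we associate the step profile $X$ equal to $x_i$ on the cell
$(\frac{i-1}N,\frac iN]$. Its TLS is $S[X]$. Let $\Pi$ be the averaging over each cell. It is an
orthogonal projection, it maps profiles to profiles, and it preserves $S$ because $\lambda=m/N$. The
values of $\Pi a$ are the $a_i$, and $\|a-\Pi a\|^2=4\alpha^2/(3N^2)$. Hence
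\begin{equation}
|g|^2=N^3\|X-\Pi a\|^2=N^3\|X-a\|^2-\tfrac43\alpha^2N\;.
\end{equation}
Let $g^*\in K$ be the configuration with profile $\Pi X^*$, whose TLS is $s$. Since $\Pi$ does not
increase norms, \eqref{key} and \eqref{deriv} give, for every $g\in K$ with TLS equal to $s$,
\begin{equation}\label{discrete}
|g^*|^2\le2N^3\phi_\kappa(s)\;,\qquad |g|^2\ge2N^3\phi_\kappa(s)+|g-g^*|^2-\tfrac43\alpha^2N\;.
\end{equation}

\noindent\emph{Upper bound.} The set $K$ contains the cube $[-2\alpha,2\alpha]^N$, so $\Pz(K)\ge c_\alpha^N$
with $c_\alpha=2\Phi(2\alpha)-1>0$. We insert \eqref{discrete} in \eqref{density} and then drop the
restriction to $K$. The Gaussian integral over $g-g^*$ equals $1/\sqrt{2\pi N'}$, so that
\begin{equation}\label{upper}
\PP(s)\le\frac{N^2}{c_\alpha^N\sqrt{2\pi N'}}\;\exp\Big[-N^3\phi_\kappa(s)+\tfrac23\alpha^2N\Big]\;.
\end{equation}

\noindent\emph{Lower bound.} In \eqref{density} we keep only the points $g=g^*+w$ with
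$0\le w_{i+1}-w_i\le N^{-2}$ for all $i$. They belong to $K$. We use $w_1$ and these $N-1$ differences as
integration variables. The delta function imposes $\sum_{i>m}w_i=0$, and integrating it over $w_1$
gives a factor $1/N'$. The $w_i$ differ by at most $1/N$ and $N'$ of them sum to zero, so
$|w_i|\le1/N$ for all $i$. Thus $|g|\le\sqrt{2N^3\phi_\kappa(s)}+N^{-1/2}$ by \eqref{discrete}. With
$\Pz(K)\le1$ we obtain
\begin{equation}\label{lower}
\PP(s)\ge\frac{N^2\,N^{-2(N-1)}}{N'\,(2\pi)^{N/2}}\;
\exp\Big[-N^3\phi_\kappa(s)-N\sqrt{2\phi_\kappa(s)}-\frac1{2N}\Big]\;.
\end{equation}
Taking logarithms in \eqref{upper} and \eqref{lower} proves \eqref{B}.

\section{Phase diagram and order of the transitions}\label{sec:phases}

For $s>s_1$ the two blocks are separated by a gap, and this is phase $I$. For $s<s_1$,
Eqs.~\eqref{pk} and \eqref{muF} show that $X^*=d$ on the plateau
\begin{equation}\label{plateau}
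\lambda-\min(t,\lambda)<u<\lambda+\min(t,\kappa)\;,
\end{equation}
which is a delta peak in the density of charges. As $t$ grows, the peak absorbs the right block at
$t=\kappa$ and the left block at $t=\lambda$. It has absorbed neither block in phase $II$, only the left
one in phase $IIIa$, only the right one in phase $IIIb$, and both in phase $IV$. Setting
$t=\min(\kappa,\lambda)$ and $t=\max(\kappa,\lambda)$ in \eqref{st} gives the values $s_2$ and $s_3$ of
\eqref{bounds}.

By \eqref{deriv}, $\phi_\kappa''=-\dot\mu/\dot s$ for $s<s_1$. This is continuous in $t$ and equals
$1/\kappa$ at $t=0$. In phase $I$ we have $\phi_\kappa''=1/\kappa$ and $\phi_\kappa'''=0$. Hence $\phi_\kappa$
is twice continuously differentiable. Next, $\dot p_k-t\ddot p_k$ equals $4\alpha$ for $t<k$ and $0$ for
$t>k$. Using $\dot s=4\alpha t-\kappa\dot\mu$, we find for $t\ne0,\kappa,\lambda$
\begin{equation}\label{third}
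\phi_\kappa'''(s)=\frac{\dot\mu\,\ddot s-\ddot\mu\,\dot s}{\dot s^{\,3}}
=\frac{4\alpha\,(\dot\mu-t\ddot\mu)}{\dot s^{\,3}}=\frac{16\alpha^2\,\nu}{\dot s^{\,3}}\;,
\end{equation}
where $\nu\in\{2,1,0\}$ is the number of blocks not yet absorbed.

All the jumps can be read from this formula. At $t=0$ we have $\nu=2$ and $\dot s=-8\alpha\kappa$, which
gives $J_1$. Each absorption lowers $\nu$ by one and contributes a jump $16\alpha^2/\dot s^{\,3}$. For
$\kappa\le1/2$, Eq.~\eqref{st} gives $\dot s=-4\alpha\kappa$ at both absorptions, which coincide if
$\kappa=1/2$. For $\kappa>1/2$ it gives $\dot s=-4\alpha(3\kappa-1)$ at $t=\lambda$ and
$\dot s=-4\alpha\kappa^2/\lambda$ at $t=\kappa$. This proves (C).

\section{Explicit form of the large deviation function}\label{sec:explicit}

It remains to evaluate $\phi_\kappa=\frac12\|X^*-a\|^2$, where $X^*-a$ is piecewise linear.

\medskip
\noindent\emph{Phase $I$.} Here $X^*-a$ is $0$ on the left block and $-\mu$ on the right block, so
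$\phi_\kappa=\kappa\mu^2/2$ with $\mu=(s_1-s)/\kappa$.

\medskip
\noindent\emph{Phase $II$.} Here $\mu=8\alpha t$. The function $X^*-a$ decreases linearly from $0$ to
$-\mu$ along the plateau, of length $2t$, and stays at $-\mu$ over the remaining length $\kappa-t$. Thus
$\phi_\kappa=32\alpha^2t^2(\kappa-t/3)$, and \eqref{st} gives $t=2\kappa-r$.

\medskip
\noindent\emph{Phase $IIIa$.} The plateau is $(0,L)$ with $L=\lambda+t$. We have $\mu=2\alpha L^2/\lambda$
and $X^*-a=4\alpha(L-u)_+-\mu$. With $b=2\kappa-1>0$, this gives
\begin{equation}
\phi_\kappa=\frac83\,\alpha^2L^3+\frac{2\alpha^2b\,L^4}{\lambda^2}\;,\qquad
s=2\alpha\Big(\lambda-2\lambda L-\frac{bL^2}{\lambda}\Big)\;.
\end{equation}
Since $\lambda^2+b=\kappa^2$, the second relation says that $\lambda+bL/\lambda=\rho$. We substitute
$L=\lambda(\rho-\lambda)/b$ in the first.

\medskip
\noindent\emph{Phase $IIIb$.} The right block sits at $d=s/\kappa\ge-2\alpha$, and $X^*=\min(a,d)$
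everywhere. Thus $\phi_\kappa=(2\alpha-d)^3/(24\alpha)$.

\medskip
\noindent\emph{Phase $IV$.} Now $X^*=s/\kappa$ everywhere. As $\int_0^1a=0$ and $\|a\|^2=4\alpha^2/3$, we get
$\phi_\kappa=s^2/(2\kappa^2)+2\alpha^2/3$.

\medskip
These are the five lines of \eqref{phi}, and the proof of the theorem is complete. We end with two
consequences, both stated in \cite{FMS}.

\medskip
\noindent\textbf{Crossing a boundary by varying $\kappa$.} For $0<\kappa<1$ and away from the point
$(\kappa,s)=(1/2,-\alpha)$, each line of \eqref{phi} is analytic in $(\kappa,s)$ near the boundaries of
its phase, because $r$ and $\rho$ are positive there. By (C), two neighboring expressions differ by
$(s-s_i(\kappa))^3$ times an analytic function that does not vanish on the boundary. The transition is
therefore of third order along any smooth path that crosses a boundary transversally.

\medskip
\noindent\textbf{The rightmost charge.} The bound \eqref{B} holds for $\kappa=1/N$, and $x_{\max}$ has the
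density $Q_N(x)=N^{-1}\mathcal P_{N,1/N}(x/N)$. For fixed $x$ and large $N$, the point $s=x/N$ lies in
phase $I$, $IIIb$ or $IV$. We obtain
\begin{equation}
-\ln Q_N(x)=O(N\ln N)+
\begin{cases}
N^2\,(x-2\alpha)^2/2\;, & x\ge2\alpha\;,\\
N^3\,(2\alpha-x)^3/(24\alpha)\;, & -2\alpha\le x<2\alpha\;,\\
N^3\,(x^2/2+2\alpha^2/3)\;, & x\le-2\alpha\;.
\end{cases}
\end{equation}
These are the right and left large deviation tails of \cite{Dhar17,Dhar18}.

\section{Conclusion}\label{sec:conclusion}

We have proved the Gaussian law, the large deviation function and the third-order transitions found
in \cite{FMS} for the sum of the rightmost positions in the jellium. Both regimes are governed by the
contact force between the two blocks. At equilibrium its average is $h_m$, which the maximum
principle bounds by $1/(4\alpha)$. This is negligible compared with the fluctuations of $H_m$, of order
$\sqrt{N'}$. Under compression the force becomes macroscopic and parametrizes the optimal profile. A
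transition occurs when the force first appears, and again each time the delta peak absorbs a whole
block. The proof uses the linearity of the observable in the ordered positions, and it would be
natural to ask how much of it survives for a truncated sum of $f(x_i)$ with $f$ nonlinear.

\appendix
\section{Expanded form of the rate function}\label{app}

Lines $I$, $IIIb$ and $IV$ of \eqref{phi} appear in the same form in \cite{FMS}. In phase $II$, the
identity $(2\kappa-r)^2(\kappa+r)=r^3-3\kappa r^2+4\kappa^3$ gives
\begin{equation}
\phi_\kappa(s)=\frac83\sqrt{2\alpha}\,\big[s+2\alpha\kappa(5\kappa-1)\big]^{3/2}
-16\alpha\kappa\,s+32\alpha^2\kappa^2\lambda-\frac{256}{3}\alpha^2\kappa^3\;.
\end{equation}
In phase $IIIa$, the identity
$(\rho-\lambda)^3(3\rho+\lambda)=3\rho^4-8\lambda\rho^3+6\lambda^2\rho^2-\lambda^4$ gives, with $b=2\kappa-1$,
\begin{equation}
\phi_\kappa(s)=\frac{s^2}{2b}-\frac{2\alpha\lambda(\kappa^2+\lambda^2)\,s}{b^2}
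+\frac{2\alpha^2\lambda^2(8\kappa^4-8\kappa^3+4\kappa-1)}{3b^3}
-\frac{16\alpha^2\lambda^3\rho^3}{3b^3}\;.
\end{equation}
These agree with the remaining lines of Eqs.~(95) and (109) of \cite{FMS}.

\end{document}
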